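\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\wt}{\widetilde}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\title{On the distance between two neural networks:\\ a proof by a single induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Bernstein, Vahdat, Yue and Liu that underlies \emph{deep relative trust}. The theorem bounds the relative change in a multilayer perceptron, and in its Jacobian, when the weights are perturbed. We obtain both bounds from one induction whose step takes two lines. The argument needs one hypothesis fewer than the original, and it improves the Jacobian bound by a factor that is exponential in depth.
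\end{abstract}

\section{Introduction}

A step of training changes every layer of a network at once. Bernstein et al.\ \cite[Theorem~1]{bvyl} showed how these changes combine. For the output of a multilayer perceptron $f$, their bound reads:
\[
\frac{\norm{\wt f(x)-f(x)}_2}{\norm{f(x)}_2}\le
\underbrace{\left(\frac{\beta}{\alpha}\kappa^2\right)^{L}}_{\text{amplification}}
\Bigg[\underbrace{\prod_{k=1}^L\left(1+\frac{\norm{\Delta W_k}_F}{\norm{W_k}_F}\right)}_{\text{compounded perturbation}}-\,1\Bigg],
\]
where $\alpha$ and $\beta$ describe the nonlinearity and $\kappa$ is a condition number. A bound of the same shape holds for the Jacobian.

The original proof uses a matrix conditioning lemma and four inductions. Two control the change in the function and in the Jacobian. The other two control how large the perturbed activations and the perturbed Jacobian can grow. We shall see that one induction is enough.

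\paragraph{Our contributions:}
\begin{enumerate}
\item We prove both parts of the theorem from one lemma about chains of maps. No bound on the growth of either network is used. The whole proof is Appendix~\ref{app:proof}, and it relies on no outside result.
\item The proof removes a factor of $\beta/\alpha$ per layer from the Jacobian bound. It also does without the assumption that the perturbed weights are well conditioned.
\item The original proof tacitly reads ``smallest singular value'' as $\min_{\norm{u}_2=1}\norm{Mu}_2$, and we do too. Under the other common reading the theorem is false for some layer widths. We identify those widths, and our lemma covers all the rest.
\end{enumerate}

\section{Paso a paso...}
\hfill\emph{...one step at a time.}

\medskip
This section fixes notation and records where our ingredients come from.

\subsection*{Networks and Jacobians}

A multilayer perceptron has weight matrices $W_k\in\R^{n_k\times n_{k-1}}$ for $k=1,\dots,L$, and a nonlinearity $\phi:\R\to\R$ that acts on each coordinate. From $h_0:=x$ it computes $h_k:=\phi(W_kh_{k-1})$, and it returns $f(x):=h_L$. As in \cite{bvyl}, the Jacobian from layer $l$ to the output is the chain rule product
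\begin{equation}\label{eq:jac}
J_l:=\frac{\partial f}{\partial h_l}=\Phi'_LW_L\cdots\Phi'_{l+1}W_{l+1},
\qquad \Phi'_k:=\mathrm{diag}\big[\phi'(W_kh_{k-1})\big].
\end{equation}
Where $\phi$ has no derivative, $\phi'$ may take any value between the infimum and supremum of the difference quotients of $\phi$. Tildes mark the same objects for a second network, evaluated at the same input $x$.

\subsection*{Singular values}

The singular values of a matrix $M$ with $n$ columns are the square roots of the $n$ eigenvalues of $M^TM$. Working column by column, every matrix $X$ with $n$ rows then satisfies
\begin{equation}\label{eq:sv}
\smin(M)\,\norm{X}_F\le\norm{MX}_F\le\smax(M)\,\norm{X}_F.
\end{equation}
We say that $M$ has condition number at most $\kappa$ if $\smax(M)\le\kappa\,\smin(M)$. A vector counts as a matrix with one column.

\subsection*{Perturbation bounds for deep networks}

Neyshabur et al.\ \cite[Lemma~2]{nbs} bound the absolute change in the output of a relu network under small perturbations. They split the error at each layer so that the new weights act on the inherited error, while the weight perturbation acts on the old signal. We borrow this split. The proof in \cite{bvyl} splits the other way, which is why it must track the size of the perturbed signal.

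Later versions of deep relative trust are the closest results that we know of. They appear in Bernstein's thesis \cite[Lemma~6.2]{thesis} for linear networks, and in the work on automatic gradient descent \cite{agd} for relu networks. These lemmas bound absolute change, using a product of operator norms to control the size of the output. They do not treat the Jacobian of a nonlinear network, where the matrices $\Phi'_k$ move along with the weights.

\subsection*{Numerical analysis}

Following a relative error through a computation is a classical technique, and Higham \cite[Chapter~3]{higham} bounds perturbed matrix products by expressions of the form $\prod_k(1+\delta_k)-1$. El Arar et al.\ \cite{elarar} follow componentwise relative errors through the forward pass of a perceptron, treating matrices and nonlinearities in turn. Large et al.\ \cite{modular} attach constants to the pieces of a network and give rules for composing them. Our argument is in the same spirit. What we add is a pair of constants that multiply under composition, and that describe the factors of the function and of the Jacobian alike.

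\section{The distance between networks, revisited}

Consider first two scalars $u$ and $\wt u$ with relative error $e=|\wt u-u|/|u|$. Multiply the first by $w$ and the second by $w+\Delta w$. The new relative error $e'$ satisfies
\begin{equation}\label{eq:toy}
1+e'\le\left(1+\frac{|\Delta w|}{|w|}\right)(1+e).
\end{equation}
The sizes of $u$ and $\wt u$ play no role: the old relative error is all that we need to remember. The same is true of a neural network, and this leads to the following form of the theorem of \cite{bvyl}.

\begin{theorem}\label{thm:main}
Let $f$ and $\wt f$ be multilayer perceptrons of depth $L$ with the same nonlinearity $\phi$, and with weights $W_k\neq0$ and $\wt W_k=W_k+\Delta W_k$. Write $r_k:=\norm{\Delta W_k}_F/\norm{W_k}_F$. Assume:
\begin{enumerate}
\item Transmission. For some $0<\alpha\le\beta$ and all vectors $u,v$,
\[
\alpha\norm{u}_2\le\norm{\phi(u)}_2\le\beta\norm{u}_2,\qquad
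\alpha\norm{u-v}_2\le\norm{\phi(u)-\phi(v)}_2\le\beta\norm{u-v}_2.
\]
\item Conditioning. Every $W_k$ and every $\Delta W_k$ has condition number at most $\kappa$.
\end{enumerate}
Then a) at every input $x\neq0$,
\[
\frac{\norm{\wt f(x)-f(x)}_2}{\norm{f(x)}_2}\le\left(\frac{\beta}{\alpha}\kappa^2\right)^L\left[\prod_{k=1}^L(1+r_k)-1\right],
\]
and b) at every input and for every $0\le l\le L$,
\[
\frac{\norm{\wt J_l-J_l}_F}{\norm{J_l}_F}\le\kappa^{2(L-l)}\left[\prod_{k=l+1}^L\frac{\beta}{\alpha}(1+r_k)-1\right].
\]
\end{theorem}

This contains \cite[Theorem~1]{bvyl}. Part a) is the same bound. In part b), the original has the larger prefactor $(\frac{\beta}{\alpha}\kappa^2)^{L-l}$. The original also assumes that each $\wt W_k$ has condition number at most $\kappa$. The requirements $\alpha>0$ and $W_k\ne0$ only ensure that the right-hand sides are defined.

The conditioning assumption deserves a comment. With singular values defined as above, it forces each $W_k$ to be injective. The proof in \cite{bvyl} needs this too, since its Lemma~3 uses the lower bound in (\ref{eq:sv}). One could instead give an $m\times n$ matrix only $\min(m,n)$ singular values, but then the theorem can fail. Take one layer with $\phi$ the identity, $W_1=(1\;\,0)$, $\Delta W_1=(0\;\,1)$ and $x=(\epsilon,1)^T$ for small $\epsilon>0$. Part a) would claim that $1/\epsilon\le1$. Appendix~\ref{app:widths} settles this second reading completely.

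\section{Relative error along a chain}

Both $f(x)$ and $J_l$ are built by applying simple maps one after another. We shall compare each map with its perturbed partner by means of two numbers.

\begin{definition}[Cost]\label{def:cost}
Let $F,\wt F:U\to V$ be maps between normed spaces, and let $c,p\ge1$. The pair $(F,\wt F)$ has \emph{cost} $(c,p)$ if there is a scale $s>0$ such that for all $u,v\in U$:
\[
\norm{F(u)}\ge s\norm{u},\qquad
\norm{\wt F(v)-\wt F(u)}\le cp\,s\norm{v-u},\qquad
\norm{\wt F(u)-F(u)}\le c(p-1)\,s\norm{u}.
\]
\end{definition}

Informally, $p-1$ is the size of the perturbation and $c$ is the amplification due to poor conditioning. The scalar step in (\ref{eq:toy}) has cost $(1,\,1+|\Delta w|/|w|)$. Along a chain, each of the two numbers simply multiplies.

\begin{lemma}[Costs multiply]\label{lem:chain}
Let $(F_i,\wt F_i)$ have cost $(c_i,p_i)$ for $i=1,\dots,m$. Starting from $u_0=\wt u_0\ne0$, put $u_i:=F_i(u_{i-1})$ and $\wt u_i:=\wt F_i(\wt u_{i-1})$. Then $u_m\neq0$ and
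\[
\frac{\norm{\wt u_m-u_m}}{\norm{u_m}}\le c_1\cdots c_m\,\big[p_1\cdots p_m-1\big].
\]
\end{lemma}

Only three kinds of pair occur in a perceptron. Here matrices act by left multiplication, and the norm is the Frobenius norm.

\begin{lemma}[Three costs]\label{lem:costs}
Under the assumptions of Theorem~\ref{thm:main}, the following pairs have the stated costs:
\begin{center}\normalfont
\begin{tabular}{llccc}
\toprule
& Pair & Scale $s$ & $c$ & $p$\\
\midrule
Weights & $(W_k,\wt W_k)$ & $\smin(W_k)$ & $\kappa^2$ & $1+r_k$\\
Nonlinearity & $(\phi,\phi)$ & $\alpha$ & $\beta/\alpha$ & $1$\\
Slopes & $(\Phi'_k,\wt\Phi'_k)$ & $\alpha$ & $1$ & $\beta/\alpha$\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}

Theorem~\ref{thm:main} can now be read off the table. The function alternates the first row with the second, and the Jacobian alternates the first row with the third. The proofs are in Appendix~\ref{app:proof}.

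\section{Discussion}

The two parts of the theorem differ only in where the ratio $\beta/\alpha$ is charged. In the function, both networks apply the same $\phi$, which can amplify an error but cannot create one. The ratio therefore goes outside the bracket. In the Jacobian, the networks may see different slopes. This is a perturbation, so the ratio goes inside the bracket. The original Jacobian bound charges it in both places.

Can the remaining charge be reduced? Not at $\kappa=1$. Take a network of width one with all weights equal to $1$ and all $\Delta W_k>0$. Let $\phi$ be continuous with $\phi(0)=0$, with slope $\alpha=1$ below $1$ and slope $\beta$ above $1$. If $1/(1+r_1)<x<1$, then every preactivation of $f$ lies below $1$ and every preactivation of $\wt f$ lies above $1$. So $J_l=1$ and $\wt J_l=\prod_{k>l}\beta(1+r_k)$, and part b) holds with equality.

In conclusion, both bounds behind deep relative trust come from the scalar rule (\ref{eq:toy}), together with one extra number that records conditioning.

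\appendix

\section{One induction for the function and the Jacobian}\label{app:proof}

We begin with the general form of the scalar rule (\ref{eq:toy}).

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Suppose that $u\ne0$ and $\norm{\wt u-u}\le C(P-1)\norm{u}$ with $C,P\ge1$. At the start of the chain this holds with $C=P=1$. If $(F,\wt F)$ has cost $(c,p)$ at scale $s$, then $F(u)\neq0$ and
\begin{align*}
\norm{\wt F(\wt u)-F(u)}
&\le\norm{\wt F(\wt u)-\wt F(u)}+\norm{\wt F(u)-F(u)}\\
&\le c\,\big[pC(P-1)+(p-1)\big]\,s\norm{u}
\;\le\; cC\,(pP-1)\,\norm{F(u)}.
\end{align*}
The last step uses $p-1\le C(p-1)$ and $s\norm{u}\le\norm{F(u)}$. So each link of the chain replaces $(C,P)$ by $(cC,pP)$.
\end{proof}

Next we check the three rows of the table.

\begin{proof}[Proof of Lemma~\ref{lem:costs}]
\emph{Weights.} Drop the index $k$, let $W$ have $n$ columns, and put $s:=\smin(W)\ge\smax(W)/\kappa>0$. By (\ref{eq:sv}) with $X=I$, the number $\norm{M}_F/\sqrt n$ lies between $\smin(M)$ and $\smax(M)$. Conditioning of $\Delta W$ and then of $W$ gives
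\[
\smax(\Delta W)\le\kappa\,\frac{\norm{\Delta W}_F}{\sqrt n}=\kappa r\,\frac{\norm{W}_F}{\sqrt n}\le\kappa^2rs.
\]
Hence $\smax(\wt W)\le\kappa s+\kappa^2rs\le\kappa^2(1+r)s$. The three inequalities of Definition~\ref{def:cost} now follow from (\ref{eq:sv}).

\emph{Nonlinearity.} The first two inequalities are part of the transmission assumption, and the third reads $0\le0$.

\emph{Slopes.} By transmission, $\phi$ is continuous and injective, hence monotone. So its slopes all lie in $[\alpha,\beta]$ or all lie in $[-\beta,-\alpha]$. In absolute value, the diagonal entries of $\Phi'_k$ are therefore at least $\alpha$, those of $\wt\Phi'_k$ are at most $\beta$, and those of $\wt\Phi'_k-\Phi'_k$ are at most $\beta-\alpha$. These give the three inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part a), apply Lemma~\ref{lem:chain} to $u_0=x$ and the maps $W_1,\phi,\dots,W_L,\phi$, each paired as in Lemma~\ref{lem:costs}. The chains end at $f(x)$ and $\wt f(x)$, with $\prod_i c_i=(\frac\beta\alpha\kappa^2)^L$ and $\prod_i p_i=\prod_{k=1}^L(1+r_k)$.

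For part b), apply it to $u_0=I_{n_l}$ and the maps $W_{l+1},\Phi'_{l+1},\dots,W_L,\Phi'_L$. By (\ref{eq:jac}) the chains end at $J_l$ and $\wt J_l$, with $\prod_i c_i=\kappa^{2(L-l)}$ and $\prod_i p_i=\prod_{k=l+1}^L\frac\beta\alpha(1+r_k)$.
\end{proof}

\section{Networks with narrowing layers}\label{app:widths}

This appendix is not needed for Theorem~\ref{thm:main}. It shows that our method loses no true case of the original theorem under the other reading of its conditioning assumption. When a denominator vanishes, we read a bound with its denominator cleared.

\begin{proposition}
Suppose that an $m\times n$ matrix is instead given $\min(m,n)$ singular values. Fix the widths $n_0,\dots,n_L$ and the layer $l$. Then, both for Theorem~\ref{thm:main} and for \cite[Theorem~1]{bvyl}:
\begin{itemize}
\item part a) is valid if and only if $n_0\le\dots\le n_L$;
\item part b) is valid if and only if $n_l\ge\dots\ge n_j\le\dots\le n_L$ for some $j$ with $l\le j\le L$.
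\end{itemize}
\end{proposition}

\begin{proof}
\emph{Sufficiency.} The two readings agree on matrices with at least as many rows as columns, so part a) is already proved. For part b), start the chain at $I_{n_j}$. Multiply on the right by $\Phi'_j,W_j,\dots,\Phi'_{l+1},W_{l+1}$, and then on the left by $W_{j+1},\Phi'_{j+1},\dots,W_L,\Phi'_L$. Transposition preserves the Frobenius norm, and it turns each right multiplication into left multiplication by a matrix with at least as many rows as columns. So every step has the cost given in Lemma~\ref{lem:costs}, and Lemma~\ref{lem:chain} applies.

\emph{Necessity.} Let $\phi$ be the identity, with $\alpha=\beta=1$. Let $E_i\in\R^{n_i\times n_{i-1}}$ have ones on its main diagonal and zeros elsewhere. Given a layer $k$ with $n_k<n_{k-1}$, let $S$ swap the first and last coordinates of $\R^{n_{k-1}}$. For $0<\epsilon<1$, set
\[
W_k=E_kS,\quad\Delta W_k=\epsilon E_k,\qquad\text{and}\qquad W_i=E_i,\quad\Delta W_i=0\quad(i\ne k).
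\]
All of these matrices, and all the $\wt W_i$, have condition number at most $\kappa:=(1+\epsilon)/(1-\epsilon)$. Each claimed bound is thus at most $\kappa^{2L}\epsilon=\epsilon+O(\epsilon^2)$.

If the condition for a) fails, choose any narrowing layer $k$. At the first basis vector $x=e_1$ we get $f(x)=0$ and $\wt f(x)=\epsilon e_1$, which violates the bound.

If the condition for b) fails, then some layer after $l$ widens and a later one narrows. Let $k$ be the first narrowing layer after that widening. Then $n_{k-1}>n_i$ for some $l\le i<k-1$, so every vector passed from layer $l$ to layer $k-1$ has last coordinate zero. On such vectors, $E_kS$ acts as $E_k$ followed by setting the first coordinate to zero. Thus $J_l$ is the matrix $E_L\cdots E_{l+1}$ with its top left entry set to zero, while $\wt J_l-J_l=\epsilon E_L\cdots E_{l+1}$. With $d:=\min(n_l,\dots,n_L)$, we obtain
\[
\norm{\wt J_l-J_l}_F=\epsilon\sqrt d,\qquad\norm{J_l}_F=\sqrt{d-1},
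\]
which violates the bound for small $\epsilon$.

Both violations are strict. If zero perturbations are disallowed, they persist by continuity on taking $\Delta W_i=\delta E_i$ for $i\neq k$, with $\delta>0$ small enough.
\end{proof}

\end{document}
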